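# A Short Proof of the Efficiency Bounds for Best Response Sequences in Submodular Resource Allocation Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed algorithm can be specified by giving each agent a utility function and letting the agents best respond in turn. Konda, Chandan, Grimsman and Marden analyzed this process in submodular resource allocation games of curvature at most $C$, starting from the empty allocation and with worst-case tie-breaking. Their main theorem says that the best utility design guarantees a fraction $1-C/2$ of the optimal welfare after one round, that no design guarantees more after any fixed number of rounds, and that the common interest design guarantees exactly $1/(1+C)$ after any fixed number of rounds. We give a short, self-contained proof of the whole statement, including the one-round values, which they import from an earlier linear programming analysis. Both lower bounds follow from one inequality, and both upper bounds follow from one family of games. An optimal one-round design is obtained by counting the linear part of each welfare rule twice.

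**Index Terms:** Game theory, utility design, best response dynamics, submodularity, resource allocation.

## I. Introduction

In many multi-agent systems, such as sensor networks and teams of vehicles, a shared objective has to be pursued through local decisions. One way to organize these decisions is to assign each agent a utility function and let it act as a player in a game [3]. Such designs are commonly judged by their Nash equilibria. Best response dynamics can need exponentially many steps to reach an equilibrium [4], so it also matters what is guaranteed after each agent has moved only a few times.

Konda, Chandan, Grimsman and Marden [1] study this question for submodular resource allocation games of curvature at most $C$. The agents start from the empty allocation and best respond in a fixed cyclic order for $k$ rounds, and ties are resolved in the worst way. Their main result [1, Theorem 1], restated as Theorem 1 below, amounts to the four bounds in Table I.

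**Table I.** The four bounds in Theorem 1 and their proofs.

| Guarantee | Argument in [1] | Argument here |
|---|---|---|
| Best design, one round: $\ge 1-C/2$ | quoted from [2] (linear program) | Eq. (8), $\lambda=2$ |
| Common interest, $k$ rounds: $\ge 1/(1+C)$ | case $k=1$ quoted from [2] | Eq. (8), $\lambda=1$ |
| Any design, $k$ rounds: $\le 1-C/2$ | three cases, with rounding | Eq. (3), $n=2$ |
| Common interest, $k$ rounds: $\le 1/(1+C)$ | a separate construction | Eq. (3), $n\to\infty$ |

We prove all four from the definitions, in two steps.

- Proposition 1 gives a one-line utility design with one-round guarantee $1-C/2$. The proof sums the agents' best response inequalities once, and the same sum gives the common interest bound. No linear program is needed.
- Proposition 2 bounds the $k$-round guarantee of every design by a single formula. It comes from a chain of $n$ agents, each indifferent between two actions, and needs no case analysis or rounding.

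The closest earlier work is [1], together with [2], where the optimal one-round guarantee is derived from a linear program with infinitely many variables and constraints. Our chain merges two constructions from [1, Appendix D]: the chain used there for the common interest design, and the last-step switch used in one of the three two-agent cases. We observe that this switch works against every design, which makes the other two cases unnecessary.

The lower bound draws on ideas from submodular optimization. Splitting a function of bounded curvature into a linear part and a monotone submodular remainder appears in Iyer, Jegelka and Bilmes [5]. Sviridenko, Vondrák and Ward [6] weight the two parts differently to obtain the ratio $1-c/e$ for curvature $c$. Running a greedy algorithm with the linear term doubled is the cost scaling of Nikolakaki, Ene and Terzi [7], who apply it to a submodular function minus a cost. The summation is the classical greedy analysis of Fisher, Nemhauser and Wolsey [8], and the greedy ratio $1/(1+c)$ is due to Conforti and Cornuéjols [9]. Our contribution is to show that these ideas give an admissible, optimal one-round design and replace the analysis of [2]. None of the cited results is assumed in the proofs.

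## II. Model

We use the model of [1]. There are agents $1,\dots,n$ and a finite set $\mathcal R$ of resources. Agent $i$ selects an action $a_i$ from a set $\mathcal A_i\subseteq 2^{\mathcal R}$. For a joint action $a=(a_1,\dots,a_n)$, let $|a|_r$ be the number of agents whose action contains $r$. Each resource has a *submodular welfare rule* $w_r$, that is, a non-decreasing concave function on $\{0,1,2,\dots\}$ with $w_r(0)=0<w_r(1)$. The welfare is
$$
W(a)=\sum_{r\in\mathcal R} w_r(|a|_r),
$$
and its maximum is assumed positive.

Let $\mathcal W$ be a set of welfare rules. A *utility design* $\Gamma$ assigns to each $w\in\mathcal W$ a *distribution rule* $\tilde w=\Gamma(w)$, which is non-decreasing and concave with $\tilde w(0)=0$ and $\tilde w(1)=w(1)$. Each agent then has the utility
$$
U_i(a)=\sum_{r\in\mathcal R}\tilde w_r(|a|_r),\qquad \tilde w_r=\Gamma(w_r).
$$
The *common interest* design is $\Gamma_{\rm id}(w)=w$, for which $U_i=W$.

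A *$k$-round walk* starts with $a_i=\varnothing$ for all $i$. In each of $k$ rounds, agents $1,\dots,n$ move in this order. The moving agent selects an action in $\mathcal A_i$ that maximizes its utility given the current actions of the others. Because of ties, a game $G$ may have several walks. As in [1], the worst one is counted:
$$
\mathrm{Eff}(G;k)=\frac{\min\{W(a): a \text{ ends a $k$-round walk}\}}{\max_a W(a)}.
$$
Finally, set
$$
\mathrm{Eff}(\mathcal W,\Gamma;k)=\inf_G \mathrm{Eff}(G;k),\qquad
\mathrm{Eff}^*(\mathcal W;k)=\sup_\Gamma \mathrm{Eff}(\mathcal W,\Gamma;k),
$$
where $G$ ranges over all games, with any number of agents, whose welfare rules lie in $\mathcal W$ and whose utilities are given by $\Gamma$.

## III. Main Results

The guarantees depend on how far the welfare rules are from linear.

**Definition 1** (Curvature). The curvature of a submodular welfare rule $w$ is $1-\lim_{j\to\infty}\big(w(j+1)-w(j)\big)/w(1)$.

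For the rest of the paper, $C\in[0,1]$ is fixed and $\mathcal W$ is the set of all submodular welfare rules of curvature at most $C$. Define
$$
\Gamma^*(w)(j)=\frac{w(j)+(1-C)\,w(1)\,j}{2-C}. \tag{1}
$$

**Proposition 1.** *The map $\Gamma^*$ is a utility design on $\mathcal W$, and*
$$
\mathrm{Eff}(\mathcal W,\Gamma^*;1)\ge 1-\frac C2,\qquad
\mathrm{Eff}(\mathcal W,\Gamma_{\rm id};1)\ge \frac1{1+C}. \tag{2}
$$

For the upper bounds we use the rule $w^\circ\in\mathcal W$ with successive increments $1,\,1-C,\,1-C,\dots$. In particular, $w^\circ(1)=1$ and $w^\circ(2)=2-C$. A design enters only through the reward $t$ that it offers to the second user of a resource with this rule.

**Proposition 2.** *Let $\Gamma$ be any utility design on $\mathcal W$, and let $t=\Gamma(w^\circ)(2)-1\in[0,1]$. For all integers $k\ge1$ and $n\ge2$,*
$$
\mathrm{Eff}(\mathcal W,\Gamma;k)\le\frac{n-C}{n+(n-2)(1-t)}. \tag{3}
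$$

The two propositions yield the main theorem of [1].

**Theorem 1** ([1, Theorem 1]). *Let $\mathcal W$ be the set of all submodular welfare rules of curvature at most $C\in[0,1]$. For every integer $k\ge1$,*
$$
\mathrm{Eff}^*(\mathcal W;k)\le \mathrm{Eff}^*(\mathcal W;1)=1-C/2, \tag{4}
$$
$$
\mathrm{Eff}(\mathcal W,\Gamma_{\rm id};k)=\mathrm{Eff}(\mathcal W,\Gamma_{\rm id};1)=(1+C)^{-1}. \tag{5}
$$

The proofs are in the Appendix. They also show that the design (1) attains the supremum $\mathrm{Eff}^*(\mathcal W;1)$.

**Remark.** For $k\ge2$, Eq. (4) is only an upper bound, exactly as in [1, Theorem 1]. The summary table of [1] lists the value $1-C/2$ for these $k$, but the theorem there asserts no matching lower bound, and neither do we.

## IV. Illustrative Example

Let $C=1/2$. The rule $w^\circ$ has increments $1,\frac12,\frac12,\dots$, whereas $\Gamma^*(w^\circ)$ has increments $1,\frac23,\frac23,\dots$. The design (1) thus makes agents more willing to share a resource.

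Take the resources and actions of Table II in Appendix B with $n=10$ and $t=1/2$. This is the instance built against the common interest design. The two end agents contribute at most $1$ each and the others at most $3/2$ each, so the optimal welfare is $14$, attained when every agent plays $y_i$.

Under $\Gamma_{\rm id}$, a walk with any number of rounds can end with welfare $9.5$. Now apply $\Gamma^*$ to the same instance. In the first round, each middle agent gains at least $\frac23+\frac12$ from $y_i$ and only $1$ from $x_i$. The last agent gains at least $\frac23$ from $y_n$ and only $\frac12$ from $x_n$. Hence every agent after the first plays $y_i$, and the round ends with welfare at least $13.5$.

## V. Conclusion

The main theorem of [1] follows from one greedy inequality and one chain of indifferent agents. The inequality also explains the constant $1-C/2$. When the linear part of the welfare is counted twice, one round loses at most half of the nonlinear part of the optimum, and that part is at most a fraction $C$ of the whole. The asymptotic and trade-off results of [1], and the variant with strict best responses mentioned in a remark there, are separate statements and are not treated here.

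## Appendix

Part A proves the lower bounds, Part B constructs the chain, and Part C deduces the theorem.

*Notation.* With the other agents' actions fixed, the *gain* of an action $a_i$ is
$$
U_i(a_i,a_{-i})-U_i(\varnothing,a_{-i})=\sum_{r\in a_i}\big(\tilde w_r(m_r+1)-\tilde w_r(m_r)\big),
$$
where $m_r$ is the number of other agents using $r$. The best responses are the actions of largest gain.

### A. Proof of Proposition 1

Split each $w\in\mathcal W$ as $w=f+\ell$, where $\ell(j)=(1-C)\,w(1)\,j$. The increments of $w$ are non-increasing and lie between $(1-C)w(1)$ and $w(1)$. Hence $f$ is non-decreasing and concave, and $\ell\ge(1-C)w$. Writing $F(a)=\sum_r f_r(|a|_r)$ and $L(a)=\sum_r\ell_r(|a|_r)$, we get
$$
W=F+L,\qquad L\ge(1-C)\,W,\qquad F\le C\,W. \tag{6}
$$

For $\lambda\in\{1,2\}$, consider the map
$$
w\mapsto\frac{f+\lambda\ell}{C+\lambda(1-C)}.
$$
The right side is non-decreasing and concave, vanishes at $0$, and equals $w(1)$ at $1$. The map is therefore a utility design. It is $\Gamma_{\rm id}$ for $\lambda=1$ and $\Gamma^*$ for $\lambda=2$. The denominator is the same for all resources, so under this design every agent maximizes $F+\lambda L$.

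Let $a$ be the end of a one-round walk, let $o$ be an optimal joint action, and put
$$
p_r=f_r(|a|_r+1)-f_r(|a|_r)\ge0.
$$
Just before agent $i$ moves, its action is $\varnothing$ and each resource $r$ has at most $|a|_r$ users. By concavity, playing $o_i$ would raise $F+\lambda L$ by at least $\sum_{r\in o_i}\big(p_r+\lambda\ell_r(1)\big)$. The best response $a_i$ raises it at least as much. Since $F+\lambda L$ starts at $0$, summing over the agents gives
$$
F(a)+\lambda L(a)\ge\sum_r|o|_r\,p_r+\lambda L(o). \tag{7}
$$
By concavity again, $f_r(|o|_r)-f_r(|a|_r)\le(|o|_r-|a|_r)\,p_r\le|o|_r\,p_r$. The sum in (7) is thus at least $F(o)-F(a)$, and so
$$
2F(a)+\lambda L(a)\ge F(o)+\lambda L(o). \tag{8}
$$
Combining (8) with (6) yields
$$
\begin{aligned}
\lambda=2:&\qquad 2W(a)\ge W(o)+L(o)\ge(2-C)\,W(o),\\
\lambda=1:&\qquad (1+C)\,W(a)\ge W(a)+F(a)\ge W(o).
\end{aligned}
$$
These are the two bounds in (2). ∎

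### B. Proof of Proposition 2

A resource of *value* $v>0$ is one with the welfare rule $v\,w^\circ\in\mathcal W$. Under any design its first user gains $v$, because $\tilde w(1)=w(1)$. Under $\Gamma$, the second user of a resource of value $1$ gains $t$.

Take resources $r_0,\dots,r_{n-1}$ of value $1$, a resource $s_i$ of value $1-t$ for each $1<i<n$, and a resource $s_n$ of value $t$. Resources of value $0$ are omitted. Agent $i$ has the actions $\varnothing$, $x_i$ and $y_i$, where $x_i$ and $y_i$ are given in Table II.

**Table II.** The chain.

| Agent | $x_i$ | $y_i$ | Gain of $x_i$ | Gain of $y_i$ |
|---|---|---|---|---|
| $i=1$ | $\{r_1\}$ | $\{r_0\}$ | $1$ | $1$ |
| $1<i<n$ | $\{r_i\}$ | $\{r_{i-1},s_i\}$ | $1$ | $t+(1-t)$ |
| $i=n$ | $\{s_n\}$ | $\{r_{n-1}\}$ | $t$ | $t$ |

The listed gains are those of agent $i$ whenever every agent $j<i$ plays $x_j$ and every agent $j>i$ plays $x_j$ or $\varnothing$. In each such state, both $x_i$ and $y_i$ are best responses. Hence there is a $k$-round walk in which each agent $i$ always selects $x_i$, except that agent $n$ selects $y_n$ at the very last step.

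At the end of this walk, $r_1,\dots,r_{n-2}$ have one user each, $r_{n-1}$ has two, and no other resource is used. The welfare is $(n-2)+(2-C)=n-C$. The joint action $(y_1,\dots,y_n)$ uses every resource except $s_n$ exactly once, so the optimal welfare is at least $n+(n-2)(1-t)$. This proves (3). ∎

**Remark.** For $n=2$ there are no middle agents, so $t\le1$ is not used. The bound $1-C/2$ therefore also holds if distribution rules are allowed to be non-concave, a case included in the proof in [1].

### C. Proof of Theorem 1

Taking $n=2$ in (3) gives $\mathrm{Eff}^*(\mathcal W;k)\le1-C/2$ for every $k\ge1$. By (2), $\Gamma^*$ attains this value when $k=1$. This proves (4).

For $\Gamma_{\rm id}$ we have $t=1-C$, and letting $n\to\infty$ in (3) gives $\mathrm{Eff}(\mathcal W,\Gamma_{\rm id};k)\le(1+C)^{-1}$. After the first round an agent can always keep its action, so under $\Gamma_{\rm id}$ no later move lowers $W$. Together with (2), this gives
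$$
\mathrm{Eff}(\mathcal W,\Gamma_{\rm id};k)\ge\mathrm{Eff}(\mathcal W,\Gamma_{\rm id};1)\ge(1+C)^{-1},
$$
which proves (5). ∎
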